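# Auto-Regressive Bandits with Time-Varying Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the arms of a bandit follow persistent, truncated AR-1 processes with noise level $\sigma$, the best per-round regret against the dynamic benchmark scales as $\sigma^2$, up to logarithms. We show that this rate relies on the noise level being constant. If the volatility may vary over time and $\sigma$ only bounds it, the minimax regret with $k$ independent arms is $\tilde\Theta(\min\{k\sigma^{4/3},\sqrt k\,\sigma,1\})$. Removing noise can therefore increase the regret polynomially. The lower bound holds even when the law of the instance is known, and it is matched by an index whose bonus is linear in the time since the last pull. We also determine how the exponent moves from $2$ to $4/3$ as the range of the volatility widens, and we show that volatility drawn independently of the reward shocks gives a third exponent, $3/2$.

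## 1. Introduction

The multi-armed bandit (MAB) framework models repeated decisions whose outcomes are seen only for the option chosen. In advertising, recommendation and finance, the options keep changing while they go unobserved. Chen, Golrezaei and Bouneffouf (2023) model this change by truncated auto-regressive (AR) processes with parameter $\alpha$ and Gaussian noise of standard deviation $\sigma$. For $\alpha$ near one, they give a per-round regret lower bound of order $k\sigma^2$. Their algorithm AR2 has regret $\tilde O(k^3\sigma^2)$ when $k$ is not too large. They also remark that, for arms with different unknown noise levels, a common upper bound $\sigma$ suffices.

In financial data, one of their motivating applications, calm and turbulent periods alternate (Engle 1982). This leads us to ask what an upper bound on the volatility really guarantees. Calm periods create two difficulties.

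1. Calm arms can remain close to each other for a long time, so an algorithm that keeps checking them pays for their gap repeatedly.
2. A calm arm can become turbulent while unobserved, so the algorithm cannot stop checking.

### 1.1 Main Contributions

Our main result is a lower bound of order $\min\{k\sigma^{4/3},\sqrt k\,\sigma,1\}$ for every algorithm (Theorem 1). The instance keeps the independent arms, conditionally Gaussian noise, truncation and feedback of Chen et al. Its only new feature is that the volatility is sometimes below $\sigma$.

We match this bound for every $k$, within a factor $O(\sqrt{\log(1/\sigma)})$, by an age-based index (Theorem 2). We also treat volatility of bounded range (Theorems 1 and 3) and volatility drawn in advance (Theorem 4). The table gives the rates for $1-\alpha=\sigma^2$ and $k$ at most a small multiple of $\sigma^{-2/3}$, omitting constants and logarithms.

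| Volatility | Lower bound | Upper bound |
|---|---|---|
| Equal to $\sigma$ (Chen et al.) | $k\sigma^2$ | $k^3\sigma^2$ |
| In $[\sigma/\kappa,\sigma]$ | $k\min\{\kappa^2\sigma^2,\sigma^{4/3}\}$ | same |
| In $[0,\sigma]$ | $k\sigma^{4/3}$ | same |
| In $[0,\sigma]$, drawn in advance | $k^{3/4}\sigma^{3/2}$ | $k\sigma^{3/2}$ |

Finally, AR2 run with an upper bound $\sigma$ can have regret $\Omega(\sigma)$, even when the noise levels are constant in time (Proposition 1).

### 1.2 Related Work

Our problem is a restless bandit (Whittle 1988). Besides Chen et al., the closest work is that of Slivkins and Upfal (2008). They introduced steady state regret for Brownian arms and obtained the rate $\tilde\Theta(k\sigma^2)$ when a pull reveals the state. Grünewälder and Khaleghi (2019) analyze periodic exploration of strongly dependent stationary Gaussian arms. These analyses use a stationary distribution under which near-ties are rare, and that property fails here. Kuhn, Mandjes and Nazarathy (2015) proposed an index for AR arms that adds a multiple of the conditional variance to the conditional mean. Our linear bonus is essentially theirs at $\alpha=1$; what we add is its minimax optimality under changing volatility.

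A second line of work limits the number of changes (Garivier and Moulines 2011) or their total variation (Besbes, Gur and Zeevi 2014), with a variance-aware refinement by Zhang (2026). The variation here can be of order $\sigma$ per round, and our smaller rates come from cancellation among the increments. Lemma 2 adapts the "check it or miss it" argument used for abrupt changes by Garivier and Moulines. Our test-function arguments are discrete versions of the Itô–Tanaka formula.

## 2. Preliminaries

**Rewards.** There are $k\ge2$ arms with mutually independent filtrations $\mathcal F_i(t)$. The state $r_i(t)\in[-1,1]$ and the volatility $\sigma_i(t)$ are $\mathcal F_i(t)$-measurable. The shock $Z_i(t)$ is standard normal, $\mathcal F_i(t+1)$-measurable and independent of $\mathcal F_i(t)$. With $\epsilon_i(t)=\sigma_i(t)Z_i(t)$,
$$R_i(t)=r_i(t)+\epsilon_i(t),\qquad r_i(t+1)=\mathcal B(\alpha R_i(t)),$$
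where $\mathcal B$ is the projection onto $[-1,1]$.

Throughout, $\delta:=1-\alpha\in[0,\sigma^2]$. Up to constants, this is the regime $\sigma=\Omega(\sqrt{1-\alpha})$ in which Chen et al. analyze AR2. We assume that $\sigma$ is below a small absolute constant and write $L=\log(1/\sigma)$. The letters $c$ and $C$ denote positive absolute constants that may change between uses.

**Volatility classes.** For $\kappa\in[1,\infty]$, the class $\mathcal V_\kappa$ contains the instances with $\sigma/\kappa\le\sigma_i(t)\le\sigma$. Thus $\mathcal V_1$ is the model of Chen et al. An instance in $\mathcal V_\infty$ is *exogenous* if the whole sequence $\sigma_i(\cdot)$ is $\mathcal F_i(1)$-measurable for each $i$.

**Feedback structure and goal.** An algorithm knows $k,\alpha,\sigma$ and may use an independent random seed. In round $t$ it pulls $I_t$ and sees $R_{I_t}(t)$, which reveals $r_{I_t}(t+1)$. For a process $X$, write
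$$\langle X\rangle=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E X(t).$$

**Definition 1.** Let $r^\star(t)=\max_i r_i(t)$ and $\mathrm{reg}(t)=r^\star(t)-r_{I_t}(t)$. The per-round steady state regret is $\langle\mathrm{reg}\rangle$.

**Basic facts.** Let $\mathcal H_i(u)$ be generated by $\mathcal F_i(u)$, the entire histories of the other arms, and the seed. We will often use the following observation.

> **(F)** The event that arm $i$ is not pulled in rounds $u,\dots,t-1$ belongs to $\mathcal H_i(u)$. On that event, $I_1,\dots,I_t$ are determined by $\mathcal H_i(u)$.

Define the truncated amount and the drift of an arm by
$$\pi_i(t)=(|\alpha R_i(t)|-1)_+,\qquad d_i(t)=r_i(t+1)-r_i(t)-\alpha\epsilon_i(t).$$
We omit the index $i$ when only one arm is involved.

**Lemma 1.** Every arm of an instance in $\mathcal V_\infty$ satisfies the following.

(a) For $u\le t$,
$$|r(t)-\alpha^{t-u}r(u)|\le\max_{u\le j\le t}\Big|\sum_{l=j}^{t-1}\epsilon(l)\Big|\le2\max_{u\le j\le t}\Big|\sum_{l=u}^{j-1}\epsilon(l)\Big|.$$

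(b) $\langle\pi\rangle\le\sigma^2/2$ and $\langle|d|\rangle\le2\sigma^2$.

(c) Let $\Delta=5\sigma\sqrt H\le1$ and let $u$ be a stopping time. Given $\mathcal H(u)$, with probability at least $1/2$ we have $|r(t)-r(u)|\le\Delta$ for all $u\le t\le u+2H$.

The proof is in Appendix A.

## 3. Regret Lower Bound

**Theorem 1.** There are absolute constants $c_0,c>0$ such that the following hold.

(a) If $k\le c_0\sigma^{-2/3}$ and $\kappa\in[1,\infty]$, there is an instance in $\mathcal V_\kappa$ on which every algorithm has
$$\langle\mathrm{reg}\rangle\ge c\,k\min\{\kappa^2\sigma^2,\sigma^{4/3}\}.$$

(b) For every $k\ge2$, there is an instance in $\mathcal V_\infty$ on which every algorithm has
$$\langle\mathrm{reg}\rangle\ge c\min\{k\sigma^{4/3},\sqrt k\,\sigma,1\}.$$

The instance does not depend on the algorithm, so knowing its law does not help. The volatility also need not vanish, since $\kappa=\sigma^{-1/3}$ already gives the exponent $4/3$.

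The proof is in Section 6, and the idea is as follows. An arm at distance $\Delta$ below the leader can overtake it in about $H=\Delta^2/\sigma^2$ rounds. Checking it that often costs $\sigma^2/\Delta$ per round. A bounded arm can cross a band of width $\Delta$ at a rate of about $\sigma^2/\Delta$, and a missed crossing costs $\Delta H$. Missing the crossings therefore costs about $\Delta^2$ per round. The two costs agree at $\Delta=\sigma^{2/3}$. A zone of low volatility keeps the arm at this distance for a constant fraction of the time.

AR2 does not attain this rate.

**Proposition 1.** Let $k=2$ and $\alpha=1-\sigma^2$. There are constant volatilities $\sigma_1,\sigma_2\le\sigma$ for which AR2, with input $\sigma$ and the parameters in Theorem 3 of Chen et al., has $\langle\mathrm{reg}\rangle\ge c\sigma$.

The proof is in Appendix B. The remark of Chen et al. on unknown noise levels therefore needs a further assumption.

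## 4. Algorithm AGE

Our algorithm adds to each estimate a bonus that depends on its age. Set $\beta=5\sigma\sqrt L$.

> **Algorithm AGE.** Input: slope $\rho$, threshold $\theta$, epoch length $n$. In each epoch:
>
> 1. Pull each arm once, and set $Q_i=0$ for all $i$.
> 2. In each remaining round $t$:
>    - Let $a_i(t)$ be the number of rounds strictly between the last pull of $i$ and $t$. Set $\hat r_i(t)=\alpha^{a_i(t)}r_i(t-a_i(t))$.
>    - Call $i$ *flagged* if $Q_i\ge\theta^2$. Set $b_i(t)=\rho a_i(t)+\beta\sqrt{a_i(t)}\,\mathbf 1\{i\text{ is flagged}\}$.
>    - Pull an arm $I_t$ that maximizes $\hat r_i(t)+b_i(t)$.
>    - Add $(r_{I_t}(t+1)-\alpha\hat r_{I_t}(t))^2$ to $Q_{I_t}$.

**Linear bonus.** The ages at which an arm is pulled add up to at most the elapsed time. The linear term therefore costs at most $\rho$ per arm and round, however close the arms are.

**Flagged arms.** The square-root term is a confidence width, as in the modified UCB algorithm of Chen et al. It is affordable when near-ties are rare. The realized variance $Q_i$ identifies arms that have moved enough for this to hold.

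## 5. Regret of Algorithm AGE

The linear bonus alone suffices for the largest class.

**Theorem 2.** Let $\theta=n=\infty$ and $\rho>0$. On every instance in $\mathcal V_\infty$,
$$\langle\mathrm{reg}\rangle\le k\rho+C\min\Big\{\frac{k\sigma^4L}{\rho^2},\frac{\sigma^2L}{\rho}\Big\}+Ck\sigma^2.$$
In particular, $\rho=\sigma^{4/3}L^{1/3}$ gives regret $O(k\sigma^{4/3}L^{1/3})$, and $\rho=\sigma\sqrt{L/k}$ gives $O(\sigma\sqrt{kL})$.

When the volatility has a narrow range, we use the square-root bonus.

**Theorem 3.** Let $\rho=\theta=0$ and $n=\lfloor\sigma^{-2}\rfloor$. On every instance in $\mathcal V_\kappa$, we have $\langle\mathrm{reg}\rangle\le Ck\kappa^2\sigma^2L^3$.

Both proofs are in Appendix C. Together with Theorem 1 and the trivial bound $\mathrm{reg}(t)\le2$, they give the following.

**Corollary 1.** Up to powers of $L$, the minimax regret over $\mathcal V_\infty$ has order $\min\{k\sigma^{4/3},\sqrt k\,\sigma,1\}$ for all $k\ge2$. For $k\le c_0\sigma^{-2/3}$ and all $\kappa$, the minimax regret over $\mathcal V_\kappa$ has order $k\min\{\kappa^2\sigma^2,\sigma^{4/3}\}$.

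## 6. Proof of Theorem 1

Step 1 identifies a configuration that is costly for every algorithm. Step 2 defines the instance, and Step 3 estimates its steady state. Step 4 shows that the configuration is frequent and chooses the parameters.

Divide time into blocks of even length $H$, and suppose that $\Delta:=5\sigma\sqrt H\le1/100$.

**Step 1: The cost of a possible burst.** An arm *bursts* in a block if its volatility is set to $\sigma$ throughout that block.

**Lemma 2.** Fix $z\le1$, a block starting at $u$, and a set $\mathcal C$ of arms. Suppose each $i\in\mathcal C$ has a coin, independent of $r_i(u)$ and of its earlier rewards, that shows heads with probability $1/H$. Suppose arm $i$ bursts if its coin shows heads and $r_i(u)\in[z-12\Delta,z-9\Delta]$. Let $E_i$ be the event that
$$r_i(u)\in[z-12\Delta,z-9\Delta]\quad\text{and}\quad\max_{j\ne i}r_j(t)\in[z-7\Delta,z-2\Delta]\text{ throughout the block}.$$
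Then every algorithm has expected total regret at least $c\Delta\sum_{i\in\mathcal C}\mathbb P(E_i)$ in the block.

*Proof.* Let $U_i$ be the event that $i$ is not pulled in the block. Condition on $r_i(u)$, the earlier rewards of $i$, the other arms and the seed. This determines both $E_i$ and $U_i$.

On $E_i$, Lemma 1(c) keeps $r_i\le z-8\Delta$ throughout the block with conditional probability at least $1/2$. A pull of $i$ then costs at least $\Delta$. Different arms are pulled in different rounds, so the expected regret is at least
$$\frac\Delta2\sum_{i\in\mathcal C}\mathbb P(E_i\setminus U_i).\tag{1}$$

Let $G_i$ be the event that the coin shows heads and
$$\Big|\sum_{l=u}^{u+a-1}Z_i(l)-\frac{200a}{\sqrt H}\Big|\le\sqrt H\quad\text{for all }a\le H.$$
Brownian motion on $[0,1]$ stays within distance $1$ of the line $200x$ with positive probability. Hence $G_i$ has conditional probability at least $c/H$.

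The process $y=(z-r_i)_+$ satisfies $y(t+1)\le(y(t)+\delta-\alpha\epsilon_i(t))_+$. On $E_i$, iteration gives
$$y(t)\le\delta H+\max\Big\{12\Delta-\alpha\sum_{l=u}^{t-1}\epsilon_i(l),\ \max_{u<j\le t}\Big(-\alpha\sum_{l=j}^{t-1}\epsilon_i(l)\Big)\Big\}.$$
Suppose that $G_i$ also holds and $t$ is in the second half of the block. The first sum is at least $99\sigma\sqrt H$, and the others are at least $-2\sigma\sqrt H$. Thus $r_i(t)\ge z-\Delta$.

It follows that the events $E_i\cap G_i$ are disjoint, and that the regret on $E_i\cap G_i\cap U_i$ is at least $\Delta H/2$. The expected regret is therefore at least $c\Delta\sum_{i\in\mathcal C}\mathbb P(E_i\cap U_i)$. Averaging this with (1) proves the lemma. ∎

**Step 2: The instance.** Call $\lfloor k/2\rfloor$ arms *leaders* and the rest *challengers*. Each arm has a calm zone $W=[x_0,x_0+\Delta]$, with $x_0=1-5\Delta$ for leaders and $x_0=1-11\Delta$ for challengers. Let $W^+=[x_0-\Delta,x_0+2\Delta]$.

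At the start of each block, each arm tosses a fresh coin with heads probability $1/H$. It bursts if the coin shows heads and its state is in $W^+$. Outside bursts, its volatility is $\sigma/\kappa$ when its state is in $W$, and $\sigma$ otherwise.

The states of an arm at block starts form a Markov chain. This chain moves to $-1$ with probability bounded away from zero uniformly in its state, so it has a stationary law by Doeblin's condition. Start each arm from this law. All blocks then have the same distribution, and for functions of the arms $\langle\cdot\rangle$ is the expected average over one block.

**Step 3: The steady state of one arm.** Put
$$\eta=\kappa^{-2}+H^{-1},\qquad q=\mathbb P(r\in W^+\text{ at a block start}),\qquad p=\langle\mathbf 1\{r>x_0+\Delta\}\rangle.$$

**Lemma 3.** There is an absolute constant $K\ge5$ such that, if $\Delta\ge K\sigma^{2/3}$, then
$$p\le C\min\{\eta,\Delta\},\qquad q\ge c\min\{1,\Delta/\eta\}.$$

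*Proof.* Lemma 1(c) gives $\mathbb P(r(t)\in W)\le2q$ in every round. A block contains a burst with probability $q/H$. Hence
$$\langle\sigma(t)^2\mathbf 1\{r\in W\}\rangle\le2\sigma^2\eta q.\tag{2}$$
Write $Y=\alpha R(t)$, $D=Y-r(t)$ and $\pi^+=(Y-1)_+$. We use three test functions, each of which has zero average increment by stationarity.

*First test function.* Let $\phi$ be continuously differentiable and zero up to $x_0+\Delta/3$. Let $\phi''=6/\Delta$ on the middle third of $W$, let $\phi''=-1/(12\Delta)$ on $[x_0+2\Delta/3,1+\Delta]$, and let $\phi$ be linear afterwards.

Then $\phi'\ge0$ everywhere and $\phi'\ge1$ on $[1,\infty)$, so $\phi(r(t+1))\le\phi(Y)-\pi^+$. In the expansion of $\phi(Y)$ about $r=r(t)$, the linear term has conditional mean $-\delta r\phi'(r)\le0$. The remainder is at most
$$\frac{3D^2}{\Delta}\mathbf 1\{r\in W\}-\frac{D^2}{24\Delta}\mathbf 1\{r>x_0+\Delta\}+\frac{4D^2}{\Delta}\mathbf 1\{|D|>\Delta/3\}.$$
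The conditional mean of $D^2$ lies between $\alpha^2\sigma(t)^2$ and $\sigma(t)^2+\sigma^4$. Also, $\sigma^4\le\sigma^2/H$ and
$$\mathbb E[D^2;|D|>\Delta/3]\le9\,\mathbb ED^4/\Delta^2\le C\sigma^2/H.$$
Averaging and using (2), we obtain
$$\Delta\sigma^{-2}\langle\pi^+\rangle+p\le C(\eta q+1/H).\tag{3}$$
In particular, $p\le C\eta$.

*Second test function.* Let $\psi$ be continuously differentiable and zero up to $x_0$, with $\psi''=1$ on $[x_0,1+\Delta]$ and $\psi''=0$ elsewhere. It is convex and $12\Delta$-Lipschitz. The conditional mean of $\psi(r+\alpha\epsilon)-\psi(r)$ is always nonnegative, and it is at least $c\sigma^2$ when $r>x_0+\Delta$. Thus $c\sigma^2p\le12\Delta\langle|d|\rangle$, and Lemma 1(b) gives $p\le C\Delta$.

*Third test function.* We have
$$\mathbb E[e^{4Y}\mid\mathcal F(t)]=e^{4r}\exp(-4\delta r+8\alpha^2\sigma(t)^2).$$
The last exponent is at least $2\sigma^2$ outside $W$ and at least $-4\sigma^2$ inside. Truncation reduces $e^{4Y}$ by at most $4e^8\pi^++e^{4Y}\mathbf 1\{Y>2\}$, and the last term has mean $O(\sigma^4)$. Therefore $\sigma^2\le C(\sigma^2q+\langle\pi^+\rangle+\sigma^4)$. By (3),
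$$1\le C\Big(q+\frac{\eta q}{\Delta}+\frac1{H\Delta}\Big).$$
Since $1/(H\Delta)=25\sigma^2/\Delta^3\le25/K^3$, a large $K$ gives the bound on $q$. ∎

**Step 4: Combining the arms.** Say that an arm *intrudes* in a block if it exceeds $1-2\Delta$ there. After its first such round, it stays above $x_0+\Delta$ for $H$ rounds with probability at least $1/2$, by Lemma 1(c). These rounds lie within two blocks, so the probability of intruding is at most $4p$.

Suppose that, for a sufficiently small absolute constant $c_1\le1/100$,
$$K\sigma^{2/3}\le\Delta\le1/100,\qquad k\min\{\eta,\Delta\}\le c_1.\tag{4}$$
Let $\bar q=\min\{1,\Delta/\eta\}$ and fix a challenger $i$. It starts the block in its set $W^+$ with probability at least $c\bar q$. With probability at least $1/2$, no other arm intrudes.

Conditional on no such intrusion, the arms are still independent. Each leader stays in $[1-7\Delta,1-2\Delta]$ with probability at least $c\bar q$, by Lemmas 3 and 1(c), and the conditioning can only increase this probability. Hence, with $z=1$, we have $\mathbb P(E_i)\ge c\bar q\min\{1,k\bar q\}$. Lemma 2 and $\Delta/H=25\sigma^2/\Delta$ now give
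$$\langle\mathrm{reg}\rangle\ge c\,k\bar q\min\{1,k\bar q\}\,\sigma^2/\Delta.\tag{5}$$

For part (a), let $\lambda=\min\{\kappa^2,\sigma^{-2/3}\}$, $x=\min\{2K/\lambda,c_1/k\}$ and $c_0=c_1/(2K)$. Then $x\ge2K\sigma^{2/3}$. Choose an even $H$ with $\Delta\in[x/2,x]$, so that (4) holds. Since $1/H\le\sigma^{2/3}$, we have $\eta\le2/\lambda$. It follows that $\bar q\ge\Delta\lambda/(2K)$ and $k\bar q\ge c$. Thus (5) is at least $ck\lambda\sigma^2$.

For part (b), take $\kappa=\infty$. Part (a) covers $k\le c_0\sigma^{-2/3}$. For $c_0\sigma^{-2/3}<k\le c_2\sigma^{-2}$, take $H=K'k$, where $K'$ is a large even constant and $c_2$ is then chosen small. Condition (4) holds and $\bar q=1$, so (5) is at least $c\sqrt k\,\sigma$. For larger $k$, use $\lfloor c_2\sigma^{-2}\rfloor$ such arms and keep all others at zero. This does not change the events $E_i$, so the regret is at least $c$. ∎

## 7. Extension on Exogenous Volatility

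In the instance above, the volatility responds to the state. If it is drawn in advance, it cannot hold an arm at a chosen level. Mean reversion can still collect calm arms near zero, and this produces a different rate.

**Theorem 4.** There are absolute constants $C_0,c_*>0$ such that the following hold.

(a) If $\delta\ge C_0k\sigma^4$, there is an exogenous instance on which every algorithm has
$$\langle\mathrm{reg}\rangle\ge ck^{3/4}\sigma\delta^{1/4}.$$

(b) Run AGE with $n=\lfloor\min\{1/\delta,c_*\sigma^{-4}\}\rfloor$, $\rho=\sigma n^{-1/4}$ and $\theta=\sigma n^{1/4}$. On every exogenous instance,
$$\langle\mathrm{reg}\rangle\le Ck(\sigma\delta^{1/4}+\sigma^2)L^{5/2}.$$

The proof is in Appendix D. For fixed $k$ and $\delta=\sigma^2$, the minimax exponents are thus $2$ for constant volatility, $3/2$ for exogenous volatility, and $4/3$ in general.

## 8. Conclusion and Future Directions

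An upper bound $\sigma$ on the volatility of an AR bandit guarantees regret of order $\sigma^{4/3}$, up to logarithms, and no algorithm improves this exponent. We have not determined the logarithmic factors, and Theorem 4 leaves a factor $k^{1/4}$ between its bounds. The rate for finite $\kappa$ with $k\gg\sigma^{-2/3}$ is also not settled here. Our upper bounds use independence through (F), so volatility that spreads between arms requires a further argument.

## Appendix A. Missing Proof of Section 2

*Proof of Lemma 1.* (a) Put $e(t)=r(t)-\alpha^{t-u}r(u)$. Since $\alpha^{t+1-u}r(u)\in[-1,1]$, the number $e(t+1)$ lies between $0$ and $e(t)+\epsilon(t)$. By induction, $e(t)$ lies between the smallest and the largest of the sums $\sum_{l=j}^{t-1}\epsilon(l)$, $u\le j\le t$. Each of these is a difference of two partial sums starting at $u$.

(b) We have $r(t+1)^2\le(\alpha R(t))^2-2\pi(t)$ and $\mathbb ER(t)^2\le\mathbb Er(t)^2+\sigma^2$. Summing over $t$ gives the first bound. The second follows from $|d|\le\delta+\pi$.

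(c) By Kolmogorov's inequality for martingales, the partial sums over $2H$ rounds stay within $2\sigma\sqrt H$ with conditional probability at least $1/2$. Part (a) then gives $|r(t)-r(u)|\le4\sigma\sqrt H+2\delta H\le\Delta$. ∎

## Appendix B. Missing Proof of Section 3

*Proof of Proposition 1.* We use the following features of AR2. It has epochs of length $N\asymp\sigma^{-3}$ and a confidence constant $\gamma\ge2\sqrt{\log N}$. Its estimates are discounted states observed in the current epoch, and its superior arm is one of the last two arms pulled. The other arm is triggered whenever the two estimates differ by at most $24\gamma\alpha\sigma$, and a triggered arm is pulled in odd rounds.

Start both arms at zero, with $\sigma_1=\sigma\sqrt{1-\alpha^2}$ and $\sigma_2=0$. The untruncated version $\tilde r$ of $r_1$ is centered Gaussian, with variance increasing to $\alpha^2\sigma^2$. Since
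$$|r_1(t+1)-\tilde r(t+1)|\le\alpha|r_1(t)-\tilde r(t)|+(|\tilde r(t+1)|-1)_+,$$
we have $\mathbb E|r_1(t)-\tilde r(t)|\le\sigma^{-2}e^{-1/(2\sigma^2)}$.

By a union bound, all states observed in a given epoch have absolute value at most $2\gamma\sigma$, with probability $1-o(1)$ as $\sigma\to0$. On this event, for every odd round $t$ after initialization, both arms are pulled during $\{t-2,t-1,t\}$. For large $t$, we have $r_1\ge\sigma$ in all three rounds with probability at least $c$. Each such triple therefore has expected regret at least $c\sigma$, and each round lies in at most two triples. ∎

## Appendix C. Missing Proofs of Section 5

Write $e_i(t)=r_i(t)-\hat r_i(t)$, so that $|e_i(t)|\le2$.

### C.1 Proof of Theorem 2

By (F), Lemma 1(a) and the maximal inequality for subgaussian martingales, for $a\ge1$,
$$\mathbb P(|e_i(t)|>x\mid a_i(t)=a)\le2e^{-x^2/(8\sigma^2a)}.\tag{6}$$
Unrolling the recursion also gives
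$$\Big|e_i(t)-\sum_{l=t-a_i(t)}^{t-1}\alpha^{t-l}\epsilon_i(l)\Big|\le\sum_{l=t-a_i(t)}^{t-1}\pi_i(l).\tag{7}$$
With $I=I_t$ and any arm $J$, the selection rule implies
$$\mathrm{reg}(t)\le(r^\star-r_J)+(e_J-\rho a_J)+(\rho a_I-e_I).\tag{8}$$

**Step 1: The pulled arm.** The event $\{I_t=i,\ a_i(t)=a\}$ belongs to $\mathcal H_i(t-a)$, so the noise sum in (7) has mean zero on it. The intervals between consecutive pulls of an arm are disjoint. By Lemma 1(b),
$$\langle\rho a_I-e_I\rangle\le k\rho+k\sigma^2/2.\tag{9}$$

**Step 2: A delayed benchmark.** Let $h=\lceil16\sigma^2L/\rho^2\rceil$, and let $J$ be the best arm at round $t-h$, with ties broken by index. Then
$$r_J(t)=r^\star(t-h)+\sum_{l=t-h}^{t-1}\big(\alpha\epsilon_J(l)+d_J(l)\big).$$
The noise terms have mean zero, and the differences $r^\star(t)-r^\star(t-h)$ telescope. Hence $\langle r^\star-r_J\rangle\le2kh\sigma^2$.

For $a\le h$, the event $\{J=j,\ a_j(t)=a\}$ belongs to $\mathcal H_j(t-a)$. Thus (7) gives
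$$\langle e_J\mathbf 1\{a_J\le h\}\rangle\le kh\sigma^2/2.$$
For $a>h$, (6) bounds the conditional probability of $e_j>\rho a$ by $2\sigma^2$. Summing over $j$ gives
$$\langle(e_J-\rho a_J)\mathbf 1\{a_J>h\}\rangle\le4k\sigma^2.$$
By (8) and (9), the regret is at most $k\rho+Ckh\sigma^2$. This is the first bound in the minimum.

**Step 3: The current benchmark.** Now let $J$ be the best arm at round $t$. By (6), except with probability $2k\sigma^2$, every arm satisfies
$$e_j-\rho a_j\le4\sigma\sqrt{a_jL}-\rho a_j\le4\sigma^2L/\rho.$$
Together with (8) and (9), this gives the second bound. For the last claim of the theorem, note that $k\sigma^2\le\sigma\sqrt k$ when $k\le\sigma^{-2}$, and that the claim is trivial for larger $k$. ∎

### C.2 A bound for one epoch

Theorems 3 and 4(b) are trivial if $k>\sigma^{-2}/2$, so assume otherwise. In both theorems,
$$k\le\sigma^{-2}/2\le n\le\min\{1/\delta,\sigma^{-4}\},$$
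and hence $\alpha^n\ge1/4$.

Number the rounds of an epoch $1,\dots,n$. Let $\mathcal G$ be the event that $|\sum_{l=j}^{t-1}\epsilon_i(l)|\le\beta\sqrt{t-j}$ for all $i$ and all $1\le j<t\le n+1$. A union bound gives $\mathbb P(\mathcal G^c)\le2kn^2e^{-25L/2}\le\sigma^2$. Define
$$g_i=r_i-\max_{j\ne i}r_j,\qquad X(t)=\max_i\big(|e_i(t)|-b_i(t)\big)_+,\qquad\Gamma=\sum_{t>k}\sum_i\frac{\mathbf 1\{i\text{ is flagged at }t\}}{|g_i(t)|+\beta}.$$

**Lemma 4.** On $\mathcal G$, the total regret of the epoch is at most
$$C\Big(k+k\rho n+k\beta\sqrt n+\sum_{t>k}X(t)+\beta^2\Gamma\Big).$$

*Proof.* Write $b(t)=b_{I_t}(t)$. For $t>k$, the selection rule gives $\mathrm{reg}(t)\le2b(t)+2X(t)$. The linear parts of the $b(t)$ sum to at most $k\rho n$.

Consider a round $t>k$ in which a flagged arm $i$ of age $a\ge1$ is pulled. Put $x=\beta\sqrt a$ and $u=t-a$. Then $I_u\ne i$, and the map $t\mapsto u$ is injective. We bound the sum of the values $x$ in four cases.

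1. Rounds with $u\le k$ contribute at most $k\beta\sqrt n$.
2. Rounds with $u>k$ and $b(u)+X(u)\ge2x$ contribute at most $\frac12\sum(b+X)$.
3. Rounds with $\rho a+X(t)\ge x$ contribute at most $k\rho n+\sum X$.
4. In every other round, both $\mathrm{reg}(u)$ and $\mathrm{reg}(t)$ are at most $4x$. Hence $g_i(u)\le4x$ and $g_i(t)\ge-4x$.

In the fourth case, Lemma 1(a) gives $|g_i(l')-\alpha^{l'-l}g_i(l)|\le2x$ for $u\le l\le l'\le t$. Thus $-24x\le g_i(l)\le6x$ throughout $[u,t]$, and
$$x=\frac{a\beta^2}{x}\le\sum_{l=u+1}^t\frac{25\beta^2}{|g_i(l)|+\beta}.$$
Arm $i$ is flagged in all these rounds, and its intervals are disjoint. The fourth case therefore contributes at most $25\beta^2\Gamma$. Add the four cases and move $\frac12\sum b$ to the left side. The initialization costs at most $2k$. ∎

To bound $\Gamma$, we use
$$\frac1{|g_i|+\beta}\le\sum_w\frac2w\mathbf 1\{|g_i|\le w\},\tag{10}$$
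where $w$ ranges over the $O(L)$ numbers $\beta,2\beta,4\beta,\dots$ that are at most $4$.

### C.3 Proof of Theorem 3

Every arm is flagged, so $X=0$ on $\mathcal G$. Fix $w\ge\beta$ and a set $S$ of at least two arms. Let $A_S(t)$ be the event that the two largest states in $S$ differ by at most $w$.

The function $\Phi(x)=w\log\sum_{i\in S}e^{x_i/w}$ is convex, and its partial derivatives $p_i$ are nonnegative and sum to one. Its Laplacian is $(1-\sum p_i^2)/w$. This is at least $c/w$ when the two largest coordinates are within $3w$.

Given the joint past, the variables $\alpha\epsilon_i(t)$ are independent centered Gaussians with variances at least $\nu=\alpha^2\sigma^2/\kappa^2$. Let $\xi$ be an independent standard Brownian motion in $\mathbb R^S$. Conditionally on the past, Jensen's inequality and Itô's formula give
$$\mathbb E\Phi(r+\alpha\epsilon)-\Phi(r)\ge\frac12\int_0^\nu\mathbb E\sum_{i\in S}\partial_{ii}\Phi(r+\xi_s)\,ds\ge\frac{c\sigma^2}{\kappa^2w}\mathbf 1_{A_S}.$$
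The last step uses $\mathbb P(\|\xi_s\|_\infty\le w)\ge1/2$. The drift changes $\Phi$ by at most $\sum_{i\in S}|d_i|$, and $\Phi$ is bounded on the cube. Lemma 1(b) therefore gives
$$\langle\mathbf 1_{A_S}\rangle\le C\kappa^2w|S|.\tag{11}$$

Let $N_w$ count the arms within $w$ of $r^\star$. For $2\le N\le k$, include each arm in $S$ independently with probability $1/N$, and let $A_S$ be empty if $|S|<2$. If $N_w\ge N$, then with probability at least $c$ the set $S$ contains two of the counted arms, in which case $A_S$ holds. Averaging (11) gives $\langle\mathbf 1\{N_w\ge N\}\rangle\le C\kappa^2wk/N$. Consequently,
$$\Big\langle\sum_i\mathbf 1\{|g_i|\le w\}\Big\rangle=\langle N_w\mathbf 1\{N_w\ge2\}\rangle\le2\sum_{N=2}^k\langle\mathbf 1\{N_w\ge N\}\rangle\le C\kappa^2wkL.$$
By (10), the long-run average of $\mathbb E\Gamma/n$ is at most $Ck\kappa^2L^2$. Lemma 4 and $\mathbb P(\mathcal G^c)\le\sigma^2$ complete the proof. ∎

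## Appendix D. Missing Proofs of Section 7

### D.1 Proof of Theorem 4(a)

Let $H$ be the smallest even integer that is at least $4\sqrt{k/\delta}$. For large $C_0$, we have $\Delta=5\sigma\sqrt H\le1/100$ and $k\delta\le1$.

All arms start at zero. Arm 1 has constant volatility $\Delta\sqrt\delta\le\sigma$. Every other arm bursts in each block independently with probability $1/H$, and has volatility zero otherwise. This instance is exogenous.

Iterating $\mathbb Er(t+1)^2\le\alpha^2(\mathbb Er(t)^2+\mathbb E\sigma(t)^2)$ gives $\mathbb Er_1^2\le\Delta^2$, and $\mathbb Er_i^2\le\sigma^2/(H\delta)$ for $i\ge2$. Thus all arms $i\ge2$ stay in $[-\Delta,\Delta]$ throughout a given block with probability at least
$$1-\frac{k}{25\delta H^2}-\frac kH\ge\frac12.$$

Let $m=\lfloor1/\delta\rfloor$, and let $u>m$ be a block start. We have $|r_1(u-m)|\le2\Delta$ with probability at least $3/4$. Until a truncation occurs, $\alpha^{-a}r_1(u-m+a)$ for $0\le a\le m$ is a Gaussian walk with total variance in $[\Delta^2/2,16\Delta^2]$. Embed this walk in Brownian motion. With probability at least $c$, it stays in $[-30\Delta,30\Delta]$ and ends in $\alpha^{-m}[4\Delta,7\Delta]$, and then no truncation occurs.

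By Lemma 1(c), arm 1 therefore stays in $[3\Delta,8\Delta]$ throughout the block with probability at least $c$. With $z=10\Delta$, independence gives $\mathbb P(E_i)\ge c$ for every $i\ge2$. Lemma 2 yields
$$\langle\mathrm{reg}\rangle\ge ck\Delta/H\ge ck^{3/4}\sigma\delta^{1/4}.\qquad∎$$

### D.2 Proof of Theorem 4(b)

Condition on the volatility sequences, so that they are deterministic and the arms remain independent. Write $V_i(u,t)=\sum_{l=u}^{t-1}\sigma_i(l)^2$ and $v=\theta/(5\sqrt L)$. Note that $\theta\le c_*^{1/4}$ is small, and that $v\ge2\sigma$ because $n\ge\sigma^{-2}/2$.

Let $\mathcal G'\subseteq\mathcal G$ be defined like $\mathcal G$, with $5\sqrt{LV_i(j,t)}$ in place of $\beta\sqrt{t-j}$. It also fails with probability at most $\sigma^2$.

**Lemma 5.** Fix an arm and $1\le u<t\le n+1$.

(a) With $\zeta=r(t)-\alpha^{t-u}r(u)$,
$$\mathbb E[\min\{\zeta^2,\theta^2\}\mid\mathcal H(u)]\ge c\min\{V(u,t),\theta^2\}.$$

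(b) If $V(u,t)\ge v^2$, then $\mathbb P(r(t)\in[y,y+w])\le Cw/v$ for all $y$ and all $w\ge\beta$.

*Proof.* Write $S_j=\sum_{l=j}^{t-1}\alpha^{t-l}\epsilon(l)$. All weights in these sums are at least $1/4$.

(a) Assume $V(u,t)>0$. Choose $u'\ge u$ so that $s^2=V(u',t)$ lies between $\frac12\min\{V(u,t),\theta^2\}$ and $\min\{V(u,t),\theta^2\}$. Condition on $\mathcal H(u')$ and put $\mu=\alpha^{t-u'}r(u')$. By symmetry, assume $r(u')\ge0$.

With probability at least $c$, all partial noise sums from $u'$ stay within $s/2$. Lemma 1(a) then gives $r(t)\ge\mu-s$.

Let $Z$ be standard normal. With probability at least $\mathbb P(Z\le-12)-4\theta^2$, we have $S_{u'}\le-3s$ and all these partial sums have absolute value below $1/2$. This probability is at least $c$ when $c_*$ is small. By Lemma 1(a), the lower boundary is then never reached, so $r(t)\le\mu+S_{u'}\le\mu-3s$.

The point $\alpha^{t-u}r(u)$ is fixed by the conditioning, so $|\zeta|\ge s$ on at least one of these two events.

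(b) Increase $u$ so that $v^2\le V(u,t)\le2v^2$. Choose $m$ with $v^2/2\le V(m,t)\le3v^2/4$. Condition on $r(u)$, and by symmetry assume $r(u)\ge0$. On $\mathcal G'$, the arm stays above $-\sqrt2\,\theta>-1$ during $[u,t]$. Unrolling the recursion then gives
$$r(t)=\min_{u\le j\le t}(f_j+S_j),\qquad f_u=\alpha^{t-u}r(u),\qquad f_j=\alpha^{t-j}\quad(j>u).$$
The sequence $f_j$ is nondecreasing. Since $\sigma^2\le w/v$, it suffices to bound the probability that this minimum lies in $[y,y+w]$, without restricting to $\mathcal G'$.

The minimum over $j\le m$ equals $S_m$ plus an independent variable. It therefore lies in $[y,y+w]$ with probability at most $Cw/v$.

In the remaining case, let $j>m$ be the largest index with $f_j+S_j\le y+w$. The event that this index equals a given $j$ depends only on $\epsilon(j),\dots,\epsilon(t-1)$. For the overall minimum to be at least $y$, we need $S_l-S_j\ge-w$ for all $u\le l\le j$.

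Read backwards, these differences form a Gaussian walk that is independent of that event and has total variance at least $v^2/64$. Embed the walk in Brownian motion. Except with probability $\sigma^2$, the motion moves by at most $\beta$ within each step. By the reflection principle, the required probability is at most $C(w+\beta)/v+\sigma^2\le Cw/v$. ∎

We now bound the last two terms in Lemma 4.

**The errors $X$.** On $\mathcal G'$, flagged arms contribute nothing. For each arm, a *stretch* begins in the round $u$ after one of its pulls and ends at its next pull $t$. If there is no next pull, it ends at $t=n$ and is called incomplete. Let $V=V_i(u,t+1)$.

A complete stretch adds $\zeta^2$ to $Q_i$, where $\zeta=r_i(t+1)-\alpha^{t+1-u}r_i(u)$. Over the complete stretches that begin unflagged, we therefore have $\sum\min\{\zeta^2,\theta^2\}\le2\theta^2$. By (F), the event that $[u,t]$ is such a stretch belongs to $\mathcal H_i(u)$. Applying Lemma 5(a), and allowing for one incomplete stretch, gives
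$$\mathbb E\sum_{\text{unflagged stretches of }i}\min\{V,\theta^2\}\le C\theta^2.$$

On $\mathcal G'$, the error at age $a$ in a stretch is at most $5\sqrt{L\min\{V,\sigma^2a\}}$. It can exceed $\rho a$ only if $\sigma^2a\le25L\theta^2$, because $\theta=\sigma^2/\rho$. In that case it is at most $y=25L\sqrt{\min\{V,\theta^2\}}$. The error is zero at age zero, and $\sum_{a\ge1}(y-\rho a)_+\le y^2/(2\rho)$. Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal G'}\sum_tX(t)\Big]\le CkL^2\theta^2/\rho=CkL^2\rho n.$$

**The near-ties $\Gamma$.** On $\mathcal G'$, an arm flagged at round $t$ satisfies $\theta^2\le Q_i\le25LV_i(1,t)$. It therefore satisfies the deterministic condition $V_i(1,t)\ge v^2$. For each such pair $(i,t)$, Lemma 5(b), independence of the arms and (10) give $\mathbb E(|g_i(t)|+\beta)^{-1}\le CL/v$. Thus
$$\beta^2\,\mathbb E[\mathbf 1_{\mathcal G'}\Gamma]\le Ckn\beta^2L/v\le Ckn\rho L^{5/2}.$$

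Finally, $1/n\le2\sigma^2\le2\rho$ and $\beta/\sqrt n\le5\rho\sqrt L$. Lemma 4 bounds the expected regret per round by $Ck\rho L^{5/2}$. Since $\rho\le C(\sigma\delta^{1/4}+\sigma^2)$, the theorem follows. ∎
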